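\documentclass[11pt]{amsart}
\usepackage{amssymb,latexsym}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Set}{{\mathcal S}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\bb}{{\bf b}}
\newcommand{\uu}{{\bf u}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[on the frequency of large gaps in contingency tables]
{on the frequency of large gaps \\ in contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

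\begin{document}

\begin{abstract}
O'Shea showed that the margins used by Sullivant to produce integer programming gaps of
size $2^{n-3}-1$ on $n$ binary variables are rare. We determine every margin of Sullivant's
models with gap at least $1$. For every sample size these margins form a proportion of at most
$2^{-2^{n-3}}$, and we find the exact asymptotics of this proportion. We then show that in
every hierarchical model with $N$ cells and rank $r$ the average gap is
$O(r^{7/6}\sqrt{\log N})$, again for every sample size. Some power of $r$ is necessary: there
are models on $n$ binary variables in which almost all margins of large tables have a gap
exponential in $n$.
\end{abstract}

\maketitle

\section{Introduction}

A statistical agency that publishes margins of a confidential contingency table also
publishes, implicitly, a lower and an upper bound on every cell of that table. If the two
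bounds are close then the respondents counted in the cell may be exposed, so the agency should
know the bounds before it releases anything. They are the optimal values of integer programs,
and a common shortcut is to solve the linear relaxations instead (see for example
\cite{CDKRM}). How often does the shortcut give the wrong answer?

For released margins $\bb$, let $\gap(\bb)$ be the true lower bound on a fixed cell minus its
linear programming lower bound. Rounding the latter up gives the true bound exactly when
$\gap(\bb)<1$. Ho\c{s}ten and Sturmfels \cite{HosStu} showed how to compute the largest gap of
a model, and Sullivant \cite{Sul} found models $\Delta_n$ on $n\geq 4$ binary variables for
which it is at least $2^{n-3}-1$. The worst case can be larger still. The universality theorem
of De Loera and Onn \cite{DeLOnn}, applied to the equation $x+2^ky=2^k-1$, gives three-way
tables with a number of cells polynomial in $k$ and a gap of $2^k-1$.

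O'Shea \cite{OSh} asked how frequent such margins are within the set $M(q)$ of all margins of
tables with sample size $q$. His main theorem \cite[Theorem 1.1]{OSh} says that the family of
margins arising from Sullivant's construction is rare, in the sense that it lies in a shifted
cone of codimension $2^{n-2}-1$. He left open what happens for the remaining margins of
$\Delta_n$ and for other models. On the strength of computations with $n=4,5$ he suggested that
gaps of size at least $1$ may always be rare; a further computational study of small tables was
made by Watson \cite{Wat}. For general integer programs, Oertel, Paat and Weismantel
\cite{OPW} used the group relaxations of Gomory \cite{Gom} to bound the distance between the
integer and the linear optimum for most right hand sides. Their bounds are asymptotic in $\bb$
and are expressed through the largest minor of the constraint matrix.

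We address both of the problems that O'Shea left open. Write $\Prob_q$ and $\E_q$ for
probability and expectation when $\bb$ is chosen uniformly from $M(q)$. Our first theorem
extends his from one family to all margins of $\Delta_n$ on which the rounded linear bound is
wrong, and replaces the dimension count by a bound that holds for every sample size.

\begin{theorem} \label{thm:main}
Let $n\geq 4$ and $m=2^{n-3}$, and let $k$ be an integer with $1\leq k\leq m-1$. The following
hold in the model $\Delta_n$.
\begin{enumerate}
\item The largest gap is exactly $m-1$. If $\gap(\bb)\geq k$ then at least $m+k$ of the $4m$
entries of the released $(n-1)$-way margin are zero.
\item For every $q$ we have $\Prob_q[\gap\geq 1]\leq 2^{-m}$.
\item As $q\to\infty$,
$$
\Prob_q[\gap\geq k]\;\sim\;\frac{(6m-1)!}{(4m)!}\cdot
\frac{\sum_{j\geq 0}4^j\binom{2m}{j}\binom{m-1-k}{j}}{m\binom{2m}{m}+m(2m-1)2^{2m-1}}
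\cdot q^{-(2m-1)} .
$$
\end{enumerate}
\end{theorem}

On ten variables, for instance, the largest gap is $127$, yet the rounded linear bound is wrong
for at most a proportion $2^{-128}$ of $M(q)$, whatever $q$ is. The second theorem is a rarity
statement for all hierarchical models, binary or not.

\begin{theorem} \label{thm:mean}
For every hierarchical model with $N$ cells whose matrix of margins has rank $r$, and for every
$q$,
$$\E_q[\gap]\leq 5\,r^{7/6}\sqrt{\ln 3N}.$$
Consequently $\Prob_q[\gap\geq g]\leq 5\,r^{7/6}\sqrt{\ln 3N}/g$ for every $g>0$.
\end{theorem}

So gaps of the size produced by universality are always rare. Gaps that are exponential in the
number of variables, on the other hand, can be typical.

\begin{theorem} \label{thm:typical}
There are an absolute constant $C$ and, for each even $n\geq 6$, a hierarchical model
$\Theta_n$ on $n$ binary variables with the following properties.
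\begin{enumerate}
\item For all $q\geq 6\cdot 4^n$ and all $g\geq 1$ we have
$\Prob_q[\gap<g]\leq C\,(g/2^{n/8})^{1/2}$.
\item $\liminf_{q\to\infty}\Prob_q[\gap\geq 2^{n/2-2}-1]>0$.
\end{enumerate}
\end{theorem}

By (1), a proportion $1-o(1)$ of the margins in $M(q)$ have gap at least $2^{n/8}/n$. By (2),
the suggestion that gaps of size at least $1$ are always rare already fails on six variables.
So does the remark in \cite[\S 3]{OSh} that in any model most margins of large norm have gap
zero.

In Section 2 we describe the margins of $\Delta_n$ with gap at least $k$, and in Section 3 we
count them. Sections 4 and 5 treat Theorems~\ref{thm:mean} and~\ref{thm:typical}. In each of
these three sections the theorem is first deduced from one or two propositions, which are then
proved. We close with the limits of our results and a question.

\section{A Description Of All Large Gaps In Sullivant's Models}

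A {\em hierarchical model} consists of $n$ variables, each with at least two levels, and a
simplicial complex $\Set$ on $[n]=\{1,\dots,n\}$ with $\emptyset\in\Set$. Let $N$ be the number
of cells. We call elements of $\R^N$ {\em arrays} and elements of $\N^N$ {\em tables}. The
matrix $A=A(\Set)$ sends an array to the list of its $F$-margins, $F\in\Set$, where the
$F$-margin is obtained by summing over the variables outside $F$. The {\em degree} of $A\uu$ is
the sum of the entries of $\uu$, and $M(q)$ is the set of elements of $\N A$ of degree $q$. Fix
a cell ${\bf 0}$ and put
\begin{align*}
\IP(\bb)&=\min\{u_{\bf 0}: A\uu=\bb,\ \uu\in\N^N\},\\
\LP(\bb)&=\min\{u_{\bf 0}: A\uu=\bb,\ \uu\in\R_{\geq 0}^N\},
\end{align*}
so that $\gap(\bb)=\IP(\bb)-\LP(\bb)$ for $\bb\in\N A$. Permutations of the levels of the
variables preserve $M(q)$ and act transitively on the cells, so the choice of cell does not
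matter.

Sullivant's model $\Delta_n$ is binary, and its facets are $[n-1]$, $\{n-1,n\}$ and the sets
$([n-2]\setminus\{j\})\cup\{n\}$ for $j\in[n-2]$. Let $m=2^{n-3}$. We view a table as a list of
$2m$ {\em blocks}
$$
\begin{pmatrix} x_i & y_i\\ z_i & w_i\end{pmatrix}
=\begin{pmatrix} u_{(i|0|0)} & u_{(i|0|1)}\\ u_{(i|1|0)} & u_{(i|1|1)}\end{pmatrix},
\qquad i\in\{0,1\}^{n-2}.
$$
The cell to be minimized is $x_0$, and the $[n-1]$-margin lists the $4m$ row sums of the
blocks. Let $\epsilon_i=(-1)^{|i|}$ be the checkerboard vector, where $|i|$ is the number of
ones in $i$.

\begin{lemma} \label{lem:kernel}
The kernel of $A(\Delta_n)$ consists of the arrays with blocks
$$
\begin{pmatrix} \xi_i & -\xi_i\\ t\epsilon_i-\xi_i & \xi_i-t\epsilon_i\end{pmatrix},
\qquad\text{where } t\in\R \text{ and } \sum_i\xi_i=0.
$$
Such an array is integral if and only if $t$ and all $\xi_i$ are integers. The rank of
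$A(\Delta_n)$ is $6m$.
\end{lemma}

\begin{proof}
The $[n-1]$-margin vanishes if and only if all row sums of the blocks do. Assume this. The
margins for the facets $([n-2]\setminus\{j\})\cup\{n\}$ vanish if and only if the first column
sum of block $i$ changes sign whenever one coordinate of $i$ is changed, that is, it equals
$t\epsilon_i$ for some $t$. Since $\sum\epsilon_i=0$, the $\{n-1,n\}$-margin then vanishes if
and only if $\sum\xi_i=0$. The kernel has dimension $2m$ and there are $8m$ cells.
\end{proof}

Given a table and a choice of $\eta\in\{\epsilon,-\epsilon\}$, define the {\em score} of block
$i$ by
$$
s_i=\begin{cases}\min(x_i+1,\,w_i)&\text{if }\eta_i=1,\\
\min(x_i,\,w_i+1)&\text{if }\eta_i=-1.\end{cases}
$$

\begin{proposition} \label{pro:structure}
Let $k\geq 1$ be an integer. The map $(\uu,\eta)\mapsto A(\Delta_n)\uu$ is a bijection onto the
set of margins with gap at least $k$ from the set of pairs, consisting of a table $\uu$ and
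$\eta\in\{\epsilon,-\epsilon\}$, that satisfy
\begin{enumerate}
\item[(a)] $\min(y_i,z_i)=0$ for all $i\neq 0$;
\item[(b)] $y_i+w_i\geq 1$ whenever $\eta_i=1$, and $x_i+z_i\geq 1$ whenever $\eta_i=-1$;
\item[(c)] $\sum_i s_i\leq m-1$;
\item[(d)] $\min(x_0,\,w_0,\,w_0-\eta_0)\geq k$.
\end{enumerate}
The gap of the margin corresponding to $(\uu,\eta)$ is at most $s_0$.
\end{proposition}

\begin{proof}
We begin with an arbitrary table $\uu$ and either choice of $\eta$. Set
$$\alpha_i(t)=\min(x_i,\,w_i-t\eta_i),\qquad \beta_i(t)=\min(y_i,\,z_i+t\eta_i).$$
These functions are concave, take integer values at integers, and are affine on $[0,1]$ with
slope $0$ or $\pm1$. Since $\eta_i=1$ for exactly $m$ indices, (c) says that
$\sum_i\alpha_i(1)\leq-1$. Condition (d) says that $\alpha_0(0),\alpha_0(1)\geq k$.

Add to $\uu$ the array of Lemma~\ref{lem:kernel}, written with $\eta$ in place of $\epsilon$.
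The result is non-negative if and only if $-\alpha_i(t)\leq\xi_i\leq\beta_i(t)$ for all $i$.
The set $I$ of those $t$ for which such a $\xi$ with $\sum\xi_i=0$ exists is an interval, given
by
\begin{equation} \label{eq:I}
\alpha_i(t)+\beta_i(t)\geq 0\ \text{ for all } i,\qquad
\sum_i\alpha_i(t)\geq 0,\qquad \sum_i\beta_i(t)\geq 0 .
\end{equation}
The first condition is equivalent to $-(x_i+z_i)\leq t\eta_i\leq y_i+w_i$ for all $i$. So it
holds on all of $[0,1]$ if (b) is true, and nowhere on $(0,1]$ if (b) is false. For $t\in I$,
the largest possible decrease $-\xi_0$ of the cell $x_0$ is
$$D(t)=\min\Big(\alpha_0(t),\ \sum_{i\neq0}\beta_i(t)\Big).$$
The function $D$ is concave. When $t\in I$ is an integer all bounds on the $\xi_i$ are integers,
so the decrease $D(t)$ is achieved by a table. Hence the linear program maximizes $D$ over $I$,
and the integer program maximizes $D$ over $I\cap\Z$.

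{\em Every margin with gap at least $k$ arises.} Let $t^*$ maximize $D$ over $I$. It is not an
integer, and by concavity the maximum over $I\cap\Z$ is attained at $\lfloor t^*\rfloor$ or
$\lceil t^*\rceil$. We may therefore choose $\uu$ to be an optimal table, and choose $\eta$, so
that $0<t^*<1$. Then $D(0)=0$, the gap is $D(t^*)\geq k$, and (b) holds. From
$\alpha_0(t^*)\geq k$ we see that the integers $\alpha_0(0)$ and $\alpha_0(1)$ exceed $k-1$,
which is (d). Now $D(0)=0$ forces $\sum_{i\neq0}\beta_i(0)=0$, which is (a). Thus
$\sum_{i\neq0}\beta_i(t)=at$ on $[0,1]$ for some integer $a$, and $at^*\geq k$ gives $a>k$. If
$1$ belonged to $I$ we would have $D(1)\geq k$, contradicting the optimality of $\uu$. So
\eqref{eq:I} fails at $t=1$. Its first condition holds by (b), and its third holds because
$\beta_0(1)\geq-1$. Hence the second fails, which is (c). Moreover
$D(t^*)\leq\max(\alpha_0(0),\alpha_0(1))\leq s_0$.

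{\em Every pair gives a gap of at least $k$.} Assume (a)--(d). By (a) we again have
$\sum_{i\neq0}\beta_i(t)=at$ on $[0,1]$, and by (b), (c) and (d) in turn
$$a\geq-\sum_{i\neq0}\alpha_i(1)\geq\alpha_0(1)+1\geq k+1 .$$
Take $t=k/a$, $\xi_0=-k$ and $\xi_i=\beta_i(t)$ for $i\neq0$. This is feasible by (b) and
because $-\alpha_0(t)\leq-k\leq-1\leq\beta_0(t)$. So $D(k/a)\geq k$, while $D(0)=0$. By
concavity $D$ is negative at all negative points of $I$, and by (c) the interval $I$ contains no
positive integer. Hence $\uu$ is optimal and the gap is at least $k$.

{\em The margin determines the pair.} By the last paragraph, any optimal table has $t=0$ and
$\xi_0=0$. By (a) it has $\xi_i\leq0$ for all $i\neq0$, and so $\xi=0$. Thus $\uu$ is the only
optimal table. The sign $\eta$ is determined by the fact that $D(t)>0$ only for positive $t$.
\end{proof}

\begin{example} \label{ex:top}
Let $k=m-1$. Since $s_0\geq k$ by (d), with $s_0\geq k+1$ if $\eta_0=1$, condition (c) forces
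$\eta=-\epsilon$, $s_0=m-1$ and $s_i=0$ for $i\neq0$. The tables allowed by
Proposition~\ref{pro:structure} are those with blocks
$$
\begin{pmatrix} m-1 & *\\ * & \geq m-1\end{pmatrix},\qquad
\begin{pmatrix} * & \geq 1\\ 0 & 0\end{pmatrix},\qquad
\begin{pmatrix} 0 & 0\\ \geq 1 & *\end{pmatrix}
$$
for $i=0$, for $|i|$ odd, and for $i\neq0$ with $|i|$ even, respectively. The smallest of them
is Sullivant's table \cite{Sul}, and their margins lie in the shifted cone of \cite[\S 3]{OSh}.
So O'Shea's theorem concerns the last of the $m-1$ cases of Theorem~\ref{thm:main}(3).
\end{example}

\begin{corollary} \label{cor:partone}
Part \textup{(1)} of Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
A gap of size at least $1$ is at most $s_0\leq m-1$, and Example~\ref{ex:top} attains this. If
the gap is at least $k$ then $s_0\geq k$, so by (c) at least $(2m-1)-(m-1-k)=m+k$ blocks
$i\neq0$ have score zero. Each of them has a zero row. Indeed, if $\eta_i=1$ then $w_i=0$, so
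$y_i\geq1$ by (b) and $z_i=0$ by (a). In the same way $\eta_i=-1$ gives $x_i=y_i=0$.
\end{proof}

\section{Rarity Of All Large Gaps Via Generating Functions}

To turn counts into proportions we need the size of $M(q)$. We estimate it for an arbitrary
model of rank $r$, since the estimate is used again in Sections 4 and 5. The method, which
splits $\cone(A)$ by optimal bases and then by cosets, goes back to Gomory \cite{Gom} and is
also the one used in \cite{OPW}.

Call a positive integer $\rho$ a {\em rounding radius} for $A$ if every point of $\ker_\R A$ is
within $\ell_\infty$-distance $\rho$ of a point of $\ker_\Z A$. One exists because the kernel
is a rational subspace. Put $R=\rho N$, which is the degree of $\rho A{\bf 1}$.

\begin{lemma} \label{lem:shift}
If $\bb\in\cone(A)\cap\Z A$ then $\bb+\rho A{\bf 1}\in\N A$ and
$\IP(\bb+\rho A{\bf 1})\leq\LP(\bb)+2\rho$.
\end{lemma}

\begin{proof}
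Let $\uu^*$ attain $\LP(\bb)$. The integer arrays with margins $\bb$ form a coset of
$\ker_\Z A$, so one of them, $\uu$, has $\|\uu-\uu^*\|_\infty\leq\rho$. Then $\uu+\rho{\bf 1}$
is a table whose entry in cell ${\bf 0}$ is at most $u^*_{\bf 0}+2\rho$.
\end{proof}

Let ${\bf c}$ be a small generic perturbation of the cost function $\uu\mapsto u_{\bf 0}$. If
the columns $A_\tau$ indexed by a set $\tau$ of cells are a basis of the column space, then the
coordinates outside $\tau$ are a basis of the linear forms on $\ker A$. Call $\tau$ {\em
optimal} if ${\bf c}$, restricted to $\ker A$, has positive coefficients in that basis. The
cones $\cone(A_\tau)$ with $\tau$ optimal are the maximal cones of a triangulation of
$\cone(A)$, the regular triangulation induced by ${\bf c}$ \cite[Ch.~8]{Stu}. As the
perturbation is small, the coefficients $\lambda_j$, $j\notin\tau$, of the form $u_{\bf 0}$ in
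the same basis are non-negative. So for $\bb\in\cone(A_\tau)$ the array supported on $\tau$ with
margins $\bb$ attains $\LP(\bb)$, and
\begin{equation} \label{eq:reduced}
u_{\bf 0}-\LP(\bb)=\sum_{j\notin\tau}\lambda_ju_j\qquad\text{for every array $\uu$ with }A\uu=\bb .
\end{equation}
In particular $\LP$ is linear on each cone of the triangulation.

A {\em class} is the intersection of $\cone(A_\tau)$, for an optimal $\tau$, with a coset of
$\Z A_\tau$ in $\Z A$. The classes cover $\N A$, and their number is
$V=\sum_\tau[\Z A:\Z A_\tau]$. Let $h(q)=\binom{q+r-1}{r-1}$. For $0\leq s\leq q$ and $q>0$ we
have
\begin{equation} \label{eq:h}
\frac{h(q-s)}{h(q)}=\prod_{i=1}^{r-1}\Big(1-\frac{s}{q+i}\Big)\geq1-\frac{(r-1)s}{q}.
\end{equation}

\begin{lemma} \label{lem:count}
Each class has at most $h(q)$ points of degree $q$, and for $q\geq R+r$
$$V\,h(q-R-r)\leq|M(q)|\leq V\,h(q).$$
Hence $|M(q)|\sim Vq^{r-1}/(r-1)!$, and the $\Prob_q$-probability of each class tends to $1/V$.
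\end{lemma}

\begin{proof}
A class has the form $A_\tau\pi+\N A_\tau$ with $\pi\in[0,1)^\tau$, which gives both upper
bounds. Its points in the interior of $\cone(A_\tau)$ form a set $A_\tau\pi'+\N A_\tau$ with
$\pi'\in(0,1]^\tau$. Since $A_\tau\pi'$ has degree at most $r$, at least $h(q-R-r)$ of these
points have degree $q-R$. They are distinct for distinct classes, and by Lemma~\ref{lem:shift}
adding $\rho A{\bf 1}$ sends them into $M(q)$. Finally, each of the $V$ classes has probability
at most $1/V+o(1)$, and together they cover $M(q)$.
\end{proof}

For Lawrence liftings the optimal bases have the following standard description (see
\cite{BayStu} for the geometry of these configurations).

\begin{lemma} \label{lem:lawrence}
Suppose that the cells are partitioned into pairs, indexed by a set $E$, and that on $\ker A$
the two coordinates of the pair $e$ are opposite linear forms $\pm\ell_e$. Then the optimal sets
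$\tau$ are in bijection with the sets $B\subseteq E$ for which $(\ell_e)_{e\in B}$ is a basis of
the linear forms on $\ker A$. The complement of $\tau$ consists of one cell from each pair in
$B$, and $[\Z A:\Z A_\tau]$ is the absolute value $\delta(B)$ of the determinant of
$(\ell_e)_{e\in B}$ on the lattice $\ker_\Z A$.
\end{lemma}

\begin{proof}
A set of coordinates is a basis of the forms on $\ker A$ exactly when it consists of one cell
from each pair of such a set $B$. Exchanging the two cells of a pair reverses the sign of one
coefficient of ${\bf c}$. No coefficient vanishes, so exactly one choice of cells makes them all
positive. Lastly $\Z A/\Z A_\tau\cong\Z^N/(\Z^\tau+\ker_\Z A)$, which is the cokernel of the map
$(\pm\ell_e)_{e\in B}:\ker_\Z A\to\Z^B$.
\end{proof}

We return to $\Delta_n$. A {\em $k$-pattern} is a pair $(\eta,{\bf s})$ with
$\eta=\pm\epsilon$ and ${\bf s}=(s_i)\in\N^{2m}$, such that $\sum s_i\leq m-1$ and either
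$s_0>k$, or $s_0=k$ and $\eta_0=-1$. Let $\omega$ be twice the number of $i\neq0$ with $s_i>0$,
plus $1$ if $s_0>k$. The theorem rests on two computations, which we verify after its proof.

\begin{proposition} \label{pro:series}
The generating function, by degree, of the margins of $\Delta_n$ with gap at least $k$ is
$$\sum_{k\text{-patterns}}\frac{T^{\kappa}(1+T)^{\omega}}{(1-T)^{4m+1}},$$
where the exponent $\kappa$ depends on the pattern and is always at least $2m+1$.
\end{proposition}

\begin{proposition} \label{pro:volume}
For $\Delta_n$ we have $V=m\binom{2m}{m}+m(2m-1)2^{2m-1}$. Moreover, for every $q$, the number
$|M(q)|$ is at least the coefficient of $T^q$ in $(1+T)^{2m-2}/(1-T)^{6m}$.
\end{proposition}

\noindent{\bf Proof of Theorem~\ref{thm:main}}:
Part (1) is Corollary~\ref{cor:partone}. For (3), subtract $k$ from the entry $s_0$ of a
pattern. This leaves an arbitrary vector in $\N^{2m}$ with sum at most $m-1-k$. There are
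$\binom{2m}{j}\binom{m-1-k}{j}$ such vectors with exactly $j$ non-zero entries, and for each of
them the sum of $2^\omega$ over the admissible signs $\eta$ is $4^j$. By
Proposition~\ref{pro:series}, the number of margins in $M(q)$ with gap at least $k$ is therefore
asymptotic to
$$\frac{q^{4m}}{(4m)!}\sum_{j\geq0}4^j\binom{2m}{j}\binom{m-1-k}{j}.$$
Dividing by $|M(q)|\sim Vq^{6m-1}/(6m-1)!$ gives (3).

For (2) take $k=1$, and write $\succeq$ for coefficientwise inequality of power series. Every
pattern has $\omega\leq2(m-2)+1$, and the coefficient of $T^\kappa$ in $(1-T)^{-(2m-1)}$ is
$\binom{\kappa+2m-2}{2m-2}\geq\binom{4m-1}{2m-2}$. So by Proposition~\ref{pro:volume}, for every
pattern,
$$
\sum_q|M(q)|\,T^q\ \succeq\ \frac{1}{(1-T)^{2m-1}}\cdot\frac{(1+T)^{\omega}}{(1-T)^{4m+1}}
\ \succeq\ \binom{4m-1}{2m-2}\frac{T^{\kappa}(1+T)^{\omega}}{(1-T)^{4m+1}} .
$$
There are at most $2\binom{3m-2}{2m}$ patterns. Summing over them, we get for every $q$
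$$
\Prob_q[\gap\geq1]\leq\frac{2\binom{3m-2}{2m}}{\binom{4m-1}{2m-2}}
=\frac{2(2m+1)}{4m-1}\prod_{j=3m-1}^{4m-2}\frac{j-2m}{j}.
$$
Since $m\geq2$, the fraction in front is at most $10/7$. The product has $m$ factors, of which
the first is less than $1/3$ and the others are less than $1/2$. The bound is thus at most
$\frac{20}{21}\,2^{-m}$. \hfill$\square$

\begin{proof}[Proof of Proposition~\ref{pro:series}]
We count the pairs $(\uu,\eta)$ of Proposition~\ref{pro:structure} with given $\eta$ and given
scores. By (c) and (d), only $k$-patterns occur, and for a fixed pattern the blocks can be
chosen independently. Pairs of non-negative integers with minimum zero have generating function
$J=(1+T)/(1-T)$. Hence the pairs $(x_i,w_i)$ giving a score $s\geq1$ have generating function
$T^{2s-1}J$, for either sign of $\eta_i$.

Consider a block $i\neq0$. If $s_i\geq1$ then (b) is automatic, and by (a) the block contributes
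$T^{2s_i-1}J^2$. If $s_i=0$ and $\eta_i=1$ then (a) and (b) say that $z_i=w_i=0$ and
$y_i\geq1$, with $x_i$ free. The contribution is $T/(1-T)^2$, and by symmetry it is the same
when $\eta_i=-1$.

In block $0$, condition (d) implies (b), and $y_0,z_0$ are free. If $s_0>k$ then (d) is
automatic and the contribution is $T^{2s_0-1}J/(1-T)^2$. If $s_0=k$ and $\eta_0=-1$ then (d)
says that $x_0=k\leq w_0$, and the contribution is $T^{2k}/(1-T)^3$.

The product of the contributions has denominator $(1-T)^{2(2m-1)+3}$, and its numerator is
$T^\kappa(1+T)^\omega$ with $\kappa\geq(2m-1)+2$.
\end{proof}

The next proof, and one in Section 5, uses the classical formula for the mean deviation of the
binomial distribution:
\begin{equation} \label{eq:moivre}
\sum_{j=0}^{2k}\binom{2k}{j}|j-k|=k\binom{2k}{k}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:volume}]
By Lemma~\ref{lem:kernel} we may apply Lemma~\ref{lem:lawrence}, with two forms $\xi_i$ and
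$t\epsilon_i-\xi_i$ for each block. A basis $B$ consists of $2m$ of these forms. The two forms
of a block add up to $\pm t$, so $B$ contains both forms of at most one block. If there is such
a block then exactly one other block contributes no form. In that case $t$ and all the $\xi_i$
are integer combinations of the chosen forms, so $\delta(B)=1$. There are $2m(2m-1)2^{2m-2}$
such choices. Otherwise we choose the second form for $i$ in some set $S$ and the first form for
$i\notin S$. Up to signs, the image of $\ker_\Z A$ under these forms is the set of integer
vectors whose coordinate sum is a multiple of $\sum_{i\in S}\epsilon_i$. So the absolute
determinant is $|\sum_{i\in S}\epsilon_i|$, and by \eqref{eq:moivre} its sum over all $S$ is
$m\binom{2m}{m}$. This gives $V$.

Now fix a block $j\neq0$, and consider the tables with $x_j=z_j=0$ and with $\min(y_i,z_i)=0$
for all $i\neq0$. Their generating function is
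$$\frac{1}{(1-T)^4}\cdot\frac{1}{(1-T)^2}\cdot\Big(\frac{1+T}{(1-T)^3}\Big)^{2m-2}
=\frac{(1+T)^{2m-2}}{(1-T)^{6m}} .$$
It remains to see that their margins are distinct. If two of them differ by an array as in
Lemma~\ref{lem:kernel}, then block $j$ gives $t=0$. Next, $\min(y_i-\xi_i,\,z_i-\xi_i)=0$ gives
$\xi_i=0$ for $i\neq0$, and then $\xi_0=0$.
\end{proof}

\begin{remark}
The threshold $1$ cannot be removed from Theorem~\ref{thm:main}: a positive limiting proportion
of the margins of $\Delta_n$ have a non-zero gap. In the proof above take
$S=\{i:\epsilon_i=1\}$. Then $mt=\sum_{i\in S}(t-\xi_i)-\sum_{i\notin S}\xi_i$ and
$\xi_0=t-(t-\xi_0)$, so $\lambda_j=1/m$ for each cell $j\notin\tau$ outside block $0$. By
\eqref{eq:reduced}, $\LP$ is never an integer on the class of $\tau$ whose coset contains the
column of such a cell. This class has limiting probability $1/V$.
\end{remark}

\section{The Average Gap In Any Model Via Rounding}

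Lemma~\ref{lem:shift} compares the integer program at one margin with the linear program at
another. This says nothing about any individual gap, but it is enough to bound their average,
provided that the rounding radius is small.

\begin{proposition} \label{pro:radius}
For every hierarchical model, $\lceil r^{1/6}\sqrt{\ln 3N}\,\rceil$ is a rounding radius.
\end{proposition}

\noindent{\bf Proof of Theorem~\ref{thm:mean}}:
We show that $\E_q[\gap]\leq(2\rho+1)r$ for every rounding radius $\rho$. The theorem then
follows from Proposition~\ref{pro:radius} and Markov's inequality.

We use two observations. First, let $Q\subseteq M(q)$ be invariant under permutations of levels.
For each $\bb\in Q$ the integer lower bounds of the $N$ cells add up to at most $q$, and by
symmetry their sums over $Q$ are equal. Hence
\begin{equation} \label{eq:sym}
\sum_{\bb\in Q}\IP(\bb)\leq|Q|\,q/N .
\end{equation}
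Second, $G(q)=\sum_{\bb\in M(q)}\LP(\bb)$ is non-decreasing in $q$. To see this, choose one
generating column for each non-zero cone of the triangulation. A margin $\bb\neq{\bf 0}$ lies in
the relative interior of exactly one cone, and adding the chosen column keeps it there. For
$q\geq1$ this defines an injection $M(q)\to M(q+1)$. It does not decrease $\LP$, because $\LP$
is linear and non-negative on each cone. Also $G(0)=0$.

If $q<2R+r$, then \eqref{eq:sym} with $Q=M(q)$ gives $\E_q[\gap]\leq q/N\leq2\rho+1$. Otherwise
let $Q$ be the complement in $M(q)$ of $\rho A{\bf 1}+M(q-R)$. This set is invariant, so
Lemma~\ref{lem:shift} and \eqref{eq:sym} give
$$\sum_{\bb\in M(q)}\IP(\bb)\leq G(q-R)+2\rho\,|M(q-R)|+|Q|\,\frac qN .$$
Subtract $G(q)\geq G(q-R)$ and divide by $|M(q)|$. By Lemma~\ref{lem:count} and \eqref{eq:h},
\begin{align*}
\E_q[\gap]&\leq2\rho+\frac qN\Big(1-\frac{|M(q-R)|}{|M(q)|}\Big)
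\leq2\rho+\frac qN\Big(1-\frac{h(q-2R-r)}{h(q)}\Big)\\
&\leq2\rho+\frac{(r-1)(2R+r)}{N}\leq(2\rho+1)r,
\end{align*}
where the last step uses $R=\rho N$ and $r\leq N$. \hfill$\square$

\medskip

The proof of the proposition combines randomized rounding \cite{RagTho} with the idea of Babai's
nearest plane method \cite{Bab}. We round one slice at a time and spread the error evenly over
the slices that remain.

\begin{proof}[Proof of Proposition~\ref{pro:radius}]
For the purposes of induction we allow $n=0$, where there is a single cell, and we allow the
void complex, which has no faces, no margins and rank $0$. Put $\nu(0)=1$ and
$\nu(r)=2r^{1/3}$ for $r\geq1$. We claim that for every $\xi\in\ker_\R A$ there is a random
array $\zeta$, taking finitely many values, such that $\xi+\zeta\in\ker_\Z A$ and
\begin{equation} \label{eq:mgf}
\E\exp(\theta\zeta_c)\leq\exp\big(\theta^2\nu(r)/8\big)\qquad
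\text{for every cell $c$ and every }\theta\in\R .
\end{equation}
We call such a $\zeta$ a {\em correction} for $\xi$. The claim suffices: with
$\rho=\lceil r^{1/6}\sqrt{\ln3N}\,\rceil$, Chernoff's bound gives
$\Prob[|\zeta_c|\geq\rho]\leq2\exp(-2\rho^2/\nu(r))\leq2/(3N)$, so some value of $\zeta$ has
$\|\zeta\|_\infty\leq\rho$.

For the void complex, round each entry up or down without bias. Then \eqref{eq:mgf} is
Hoeffding's lemma \cite{Hoe} for a centred variable in an interval of length $1$. If $n=0$ and
$\Set=\{\emptyset\}$ the kernel is zero. So let $n\geq1$, let $\Set$ be non-void, and let the
last variable have $d\geq2$ levels. Consider the deletion $\{F\in\Set:n\notin F\}$ and the link
$\{F\subseteq[n-1]:F\cup\{n\}\in\Set\}$ as models on $[n-1]$. Let $K'$ and $K''$ be their real
kernels and let $r'$ and $r''$ be their ranks. Then $K'\subseteq K''$ and
$r'\geq\max(1,r'')$. An array with slices $\xi^1,\dots,\xi^d$ lies in $\ker A$ if and only if
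every slice is in $K''$ and the sum of the slices is in $K'$. Counting dimensions gives
$r=r'+(d-1)r''$.

Take a correction $\zeta^d$ for the sum of the slices, in the deletion, and add $\zeta^d/d$ to
every slice. The sum of the slices is now an integer point of $K'$. Then, for
$j=d-1,\dots,1$ in turn, take a correction $\zeta^j$ for the current slice $j+1$, in the link,
add it to that slice, and subtract $\zeta^j/j$ from each of the slices $1,\dots,j$. These steps
preserve the sum and keep every slice in $K''$. At the end the slices $2,\dots,d$ are integral,
hence so is the first, and the array lies in $\ker_\Z A$. With $\zeta^0=0$, the total change in
slice $i$ is
$$\zeta^d/d+\zeta^{i-1}-\sum_{j=i}^{d-1}\zeta^j/j .$$
The squares of the coefficients of $\zeta^1,\dots,\zeta^{d-1}$ add up to at most
$\sigma=\sum_{j=1}^{d-1}j^{-2}$. Each correction satisfies its bound \eqref{eq:mgf}
conditionally on the earlier ones. Therefore the total change satisfies \eqref{eq:mgf} with
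$\nu(r')/d^2+\sigma\nu(r'')$ in place of $\nu(r)$, and we must check that this number is at most
$\nu(r)$.

If $r''=0$ then $r=r'$, and it is enough that $\sigma\leq2-1/(d-1)\leq2(1-d^{-2})$. Suppose that
$r''\geq1$. We have $\sigma+d^{-2}\leq d^{1/3}$, by direct computation for $d=2,3,4$ and because
$\pi^2/6<5^{1/3}$ for $d\geq5$. Writing $x=(r')^{1/3}\geq y=(r'')^{1/3}$, concavity of the cube
root gives
$$
r^{1/3}\geq d^{1/3}\Big(y+\frac{x-y}{d}\Big)\geq(\sigma+d^{-2})\,y+\frac{x-y}{d^{2}}
=\frac{x}{d^2}+\sigma y,
$$
as required.
\end{proof}

\section{Frequent Large Gaps Via Unicyclic Graphs}

Let $n=2a+2$ and $L=2^a$, and split $[n-2]$ into two sets $X$ and $Y$ of size $a$. Define the
binary model $\Theta_n$ by declaring $F\subseteq[n]$ to be a face unless $[n]\setminus F$ is
contained in one of $X$, $Y$ and $\{n-1\}$. Like $\Delta_n$, it has $[n-1]$ as a facet, and in
fact $\Theta_4=\Delta_4$. Write cells as $(x,y,z,w)$ with $x\in\{0,1\}^X$, $y\in\{0,1\}^Y$ and
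$z,w\in\{0,1\}$, and let ${\bf 0}=(x_0,y_0,0,0)$ be the zero cell.

Let $H$ be the bipartite multigraph with the $L$ vectors $x$ on one side, the $L$ vectors $y$ on
the other, and two edges $(x,y,0)$ and $(x,y,1)$ between each $x$ and $y$. We call $z$ the {\em
label} of the edge $(x,y,z)$. Each edge indexes a pair of cells, and ${\bf 0}$ belongs to the
pair of $e_0=(x_0,y_0,0)$.

The row space of a binary model is spanned by the characters
$\chi_F(i)=(-1)^{\sum_{j\in F}i_j}$ of its faces, so its kernel is spanned by the characters of
its non-faces (compare the Alexander duality of \cite[Prop.~3.6]{BerSul}). Since
$\chi_F=\chi_{[n]}\chi_{[n]\setminus F}$, the kernel of $A(\Theta_n)$ consists of the arrays
$$
(x,y,z,w)\mapsto(-1)^{|x|+|y|+z+w}\,\ell_{(x,y,z)},\qquad \ell_{(x,y,z)}=p(x)-p(y)+tz,
$$
where $t\in\R$ and $p$ is a real function on the vertices of $H$ with $p(x_0)=0$. The array
determines $(p,t)$, and it is integral if and only if $p$ and $t$ are. Thus the kernel has
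dimension $2L$, and Lemma~\ref{lem:lawrence} applies with $E$ the edge set of $H$.

The {\em gain} $\gamma$ of a path or a cycle in $H$ is the absolute value of the alternating sum
of its labels. Two parallel edges count as a cycle, with gain $1$. Let $\U$ be the set of
connected spanning subgraphs of $H$ with $2L$ edges. Each $B\in\U$ has exactly one cycle $C_B$.
Let $\mu(B)$ be the least gain of a path from $x_0$ to $y_0$ in $B$. We put $\delta(B)=0$ when
the forms $(\ell_e)_{e\in B}$ are dependent.

\begin{proposition} \label{pro:cycle}
Every basis belongs to $\U$, and $\delta(B)=\gamma(C_B)$ for all $B\in\U$. If
$\delta=\delta(B)>0$, the $\delta$ classes belonging to $B$ can be indexed by the integers
$j\in(-\delta/2,\delta/2]$ in such a way that every margin in class $j$ has gap at least
$\mu(B)\,|j|/\delta$.
\end{proposition}

For $g\geq1$ let $\psi(s)=\min(1,2g/|s|)$, with $\psi(0)=1$, and let $W=4^LL^{2L-1}$. All
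implied constants in this section are absolute.

\begin{proposition} \label{pro:moments}
With sums taken over $B\in\U$,
\begin{gather*}
|\U|=O(WL^{1/2}),\qquad \sum\delta(B)=\Omega(WL^{3/4}),\qquad \sum\delta(B)^2=O(WL),\\
\sum\psi(\mu(B))^2=O(gWL^{1/4}).
\end{gather*}
\end{proposition}

\noindent{\bf Proof of Theorem~\ref{thm:typical}}:
By Proposition~\ref{pro:cycle}, at most $1+\delta(B)\psi(\mu(B))$ of the classes belonging to
$B$ contain a margin with gap less than $g$. By the Cauchy--Schwarz inequality and
Proposition~\ref{pro:moments}, the total number $V'$ of such classes satisfies
$$
V'\leq|\U|+\Big(\sum\delta(B)^2\Big)^{1/2}\Big(\sum\psi(\mu(B))^2\Big)^{1/2}
=O(g^{1/2}WL^{5/8}).
$$
Since $V=\sum\delta(B)$, we get $V'/V=O(g^{1/2}L^{-1/8})$.

Rounding $t$ and the values of $p$ to the nearest integers changes each $\ell_e$ by at most
$3/2$. So $\rho=2$ is a rounding radius, and $R+r\leq3N$. For $q\geq6N^2=6\cdot4^n$,
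Lemma~\ref{lem:count} and \eqref{eq:h} now give $|M(q)|\geq Vh(q)/2$. Each class has at most
$h(q)$ points of degree $q$, so $\Prob_q[\gap<g]\leq2V'/V$. As $L=2^{n/2-1}$, this is (1).

For (2) we have $L\geq4$. Take a path from $x_0$ to $y_0$ through $L-2$ vertices on each side,
with labels $1,0,1,\dots,0,1$. On the remaining four vertices take a $4$-cycle with labels
$1,0,1,0$, and join it to the path by one edge. The resulting $B\in\U$ has $\delta(B)=2$ and
$\mu(B)=L-2$. Every margin in its class $j=1$ has gap at least $L/2-1=2^{n/2-2}-1$, and this
class has limiting probability $1/V$ by Lemma~\ref{lem:count}. \hfill$\square$

\begin{proof}[Proof of Proposition~\ref{pro:cycle}]
If a spanning subgraph is disconnected, its forms all vanish when $t=0$ and $p$ is the indicator
function of a component avoiding $x_0$. So every basis lies in $\U$. The forms of a spanning
tree, together with $t$, are a $\Z$-basis of the integral forms in $(p,t)$. The alternating sum
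of the forms around a cycle $C$ is $\pm\gamma(C)t$. Since $B\in\U$ is a spanning tree plus one
edge, these two facts give $\delta(B)=\gamma(C_B)$.

Let $\delta>0$, let $\tau$ be the optimal set corresponding to $B$, and for $e\in B$ let
$\bar e$ be the cell of the pair $e$ outside $\tau$. Fix $e\in C_B$. Then $B-e$ is a spanning
tree, and it contains a path $P$ from $x_0$ to $y_0$. Modulo the span of the forms of $B-e$ we
have $\ell_e\equiv\pm\delta t$ and $\ell_{e_0}\equiv\pm\gamma(P)t$. Hence the coefficient of
$u_{\bar e}$ in \eqref{eq:reduced} is
$$\lambda_{\bar e}=\gamma(P)/\delta\geq\mu(B)/\delta .$$

There are signs for which the form $\varphi(\uu)=\sum_{e\in C_B}\pm u_{\bar e}$ equals
$\delta t$ on $\ker A$. Its values on $\Z^\tau+\ker_\Z A$ are multiples of $\delta$, so it
induces a surjection $\Z A/\Z A_\tau\to\Z/\delta\Z$. Both groups have order $\delta$, so this is
a bijection, and we use it to index the classes. If a table $\uu$ has its margins $\bb$ in class
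$j$, then $\varphi(\uu)\equiv j\pmod\delta$, and so
$\sum_{e\in C_B}u_{\bar e}\geq|\varphi(\uu)|\geq|j|$. By \eqref{eq:reduced},
$u_{\bf 0}-\LP(\bb)\geq\mu(B)|j|/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:moments}]
Write $(L)_k=L(L-1)\cdots(L-k+1)$, and note that for $1\leq k\leq L$
\begin{equation} \label{eq:falling}
1-\frac{k(k-1)}{2L}\leq\frac{(L)_k}{L^k}\leq\exp\Big(-\frac{k(k-1)}{2L}\Big).
\end{equation}
Fix $k$ vertices on one side of $K_{L,L}$ and $k'$ on the other, and let $v=k+k'\geq1$. By the
matrix-tree theorem, the number of spanning forests with exactly one of these vertices in each
component is
\begin{equation} \label{eq:forest}
L^{2L-v-2}\big(L^2-(L-k)(L-k')\big)=L^{2L-v-2}(Lv-kk')\leq v\,L^{2L-v-1}.
\end{equation}

For $k\geq2$ there are $(L)_k^2/(2k)$ cycles of length $2k$ in $K_{L,L}$. Completing the cycle
by \eqref{eq:forest} and choosing the $2L$ labels, we find that the number of $B\in\U$ with a
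cycle of length $2k$ is
$$W_k=W\Big(\frac{(L)_k}{L^k}\Big)^2\Big(1-\frac{k}{2L}\Big).$$
Among these graphs $\delta(B)$ is distributed as $|Z-k|$, where $Z$ is binomial with parameters
$2k$ and $1/2$. So they contribute $W_kk/2$ to $\sum\delta(B)^2$, and by \eqref{eq:moivre} they
contribute $W_k\,k\binom{2k}{k}4^{-k}\geq W_k\sqrt k/2$ to $\sum\delta(B)$. For $k=1$ the same
count gives $W_1/2$ graphs, all with $\delta(B)=1$, so both formulas for the contributions
remain valid. By \eqref{eq:falling} we have $W_k\leq We^{-k(k-1)/L}$ for all $k$, and
$W_k\geq W/8$ for $k\leq\sqrt L$. Summing over $k$ gives the first three estimates.

For the fourth, we bound $\sum\psi(\mu(B))^2$ by the sum of $\psi(\gamma(P))^2$ over all pairs
$(B,P)$, where $B\in\U$ and $P$ is a path from $x_0$ to $y_0$ in $B$. Let $P$ have $2j$
vertices. Let $B'$ be the smallest connected subgraph of $B$ containing $P$ and $C_B$, and let
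$B'$ have $v$ vertices. Contracting $P$ in $B'$ leaves a cycle, possibly a loop, joined to the
contracted vertex by a path, possibly of length zero. So $B'$ is obtained from $P$ by starting
at a vertex of $P$, walking through $v-2j\geq0$ new vertices, and adding one last edge to a
vertex already present. The remaining edges of $B$ form a forest as in \eqref{eq:forest}.

We first count these configurations without their labels, for fixed $j$ and $v$. There are $2j$
positions on $P$ at which the walk can start. This choice determines the side of each of the $v$
vertices; say that $k$ are on one side and $k'$ on the other. As $x_0$ and $y_0$ are prescribed,
the vertices can be chosen in
$$(L)_k(L)_{k'}/L^2\leq L^{v-2}e^{-v(v-2)/4L}$$
ways, by \eqref{eq:falling} and $k^2+k'^2\geq v^2/2$. There are at most $v$ choices for the last
edge and at most $vL^{2L-v-1}$ for the forest. The total is at most
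$2j\,v^2L^{2L-3}e^{-v(v-2)/4L}$.

Now sum over all $4^L$ labellings of such a configuration. The alternating sum of the $2j-1$
labels of $P$ takes any given value for at most a proportion
$\binom{2j-1}{j}2^{1-2j}\leq j^{-1/2}$ of them. Also
$\sum_{s\in\Z}\psi(s)^2\leq1+2\int_0^\infty\psi(s)^2\,ds=1+8g\leq9g$. So the labellings
contribute at most $9g\,4^Lj^{-1/2}$, and
\begin{align*}
\sum\psi(\mu(B))^2&\leq18\,gWL^{-2}\sum_{v\geq2}v^2e^{-v(v-2)/4L}\sum_{j\leq v/2}j^{1/2}\\
&=O\Big(gWL^{-2}\sum_{v\geq2}v^{7/2}e^{-v(v-2)/4L}\Big)=O(gWL^{-2}L^{9/4}),
\end{align*}
which is the fourth estimate.
\end{proof}

\section{Closing Remarks}

Whether linear programming usually finds the true cell bounds depends on the model. For
$\Delta_n$ it does, in a strong sense. Each cell of $\Delta_n$ has a released sum with one other
cell, so upper bounds reduce to lower bounds. Theorem~\ref{thm:main}(2) therefore shows that,
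outside a proportion $2^{\,n-2^{n-3}}$ of $M(q)$, rounding the linear bounds gives the true upper
and lower bounds of all cells at once. For $\Theta_n$, with $n$ and $q$ large, the linear lower
bound on a given cell is almost always wrong by an amount exponential in $n$.

Our results have two limits. Following \cite{OSh}, we have measured frequency by the uniform
distribution on $M(q)$, and real data need not behave in this way. Only
Theorem~\ref{thm:main}(1) is free of that assumption: if at most a quarter of the entries of the
$(n-1)$-way margin of $\Delta_n$ vanish, then the rounded bounds are exact. Also,
Theorem~\ref{thm:typical} concerns tables with large counts. It says nothing about the sparse
tables for which Sullivant \cite[\S 4]{Sul} expected large gaps to be common.

Finally, Theorems~\ref{thm:mean} and~\ref{thm:typical} show that the largest average gap among
binary models on $n$ variables, taken over all sample sizes, is $2^{\Theta(n)}$. We have not
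determined the exponent.

\begin{question}
What is the infimum of those $\theta$ for which $\E_q[\gap]=O(r^{\theta}\sqrt{\ln 3N})$,
uniformly over all hierarchical models and all $q$? By our results it lies between $1/8$ and
$7/6$.
\end{question}

\end{document}
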